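\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\def\Reals{{\mathbb R}}
\def\Ex{{\mathbf E}}
\def\eps{\varepsilon}
\def\cL{{\mathcal L}}
\def\dif{\,{\rm d}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Where the Mirror Map Comes From: A Variational Principle for Mirror Langevin Dynamics with Controlled Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror Langevin dynamics is a sampling and optimization method whose drift and noise are both dictated by a convex potential. It is known to solve an optimal control problem, but one in which the potential is built into the cost and the noise is prescribed. This paper derives the potential and the noise as well. If the controller chooses the noise covariance and is rewarded for its log-determinant, then mirror Langevin dynamics is the essentially unique solution of an average-cost problem whose data contain no potential. The value function is the Brenier potential between two Gibbs measures. By coupling two copies of the optimal system, we then prove that this potential inherits the approximate symmetry of the Bregman divergences of the costs. The constant is sharp and does not depend on dimension, temperature, or conditioning. In particular, the Brenier potential between any two measures with concave polynomial log-densities has the engulfing property, with a constant that depends only on the degree.
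\end{abstract}

\section{Introduction}

The mirror Langevin dynamics (MLD)
\begin{align}\label{eq:MLD}
\dif X_t=-\nabla f(Y_t)\dif t+\sqrt{2\eps(\nabla^2\varphi^*(X_t))^{-1}}\dif W_t,\qquad Y_t=\nabla\varphi^*(X_t)
\end{align}
is the stochastic counterpart of mirror descent for a convex objective $f:\Reals^n\to\Reals$ at temperature $\eps>0$ \cite{Zhang,Chewi,Li}. Here $\varphi$ is a convex potential and $*$ denotes the Legendre--Fenchel conjugate. Whatever the potential, the output $Y_t$ has invariant density proportional to $e^{-f/\eps}$.

Tzen, Raj, Raginsky, and Bach \cite{TRRB}, building on the principle of Brezis and Ekeland \cite{BE}, found a sense in which \eqref{eq:MLD} is optimal. With the normalization $\min f=f(0)=0$ and $\min\varphi^*=0$, its drift minimizes
\begin{align}\label{eq:old}
\Ex\left[\int_0^T\{f(\nabla\varphi^*(X_t))+f^*(-u_t)\}\dif t+\varphi^*(X_T)\right]
\end{align}
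over all drifts $u_t$, and the minimum is $\varphi^*(x_0)+\eps nT$. This has since been extended to games \cite{Pan}. However, it accounts only for the drift. The potential appears twice in the cost \eqref{eq:old}, and the very particular noise in \eqref{eq:MLD} is imposed on the controller.

In this paper, we ask whether there is a control problem that \textit{makes no reference to a potential} and whose solution is \eqref{eq:MLD} in its entirety: drift, noise, and geometry. We show that there is, and then study the geometry that it selects.

\subsection{Brief summary of contributions}

We let the controller choose both the drift $u_t$ and a positive definite matrix $a_t$ in
\begin{align}\label{eq:system}
\dif X_t=u_t\dif t+\sqrt{2\eps a_t}\dif W_t,\qquad X_0=x_0,
\end{align}
at the instantaneous cost
\begin{align}\label{eq:cost}
q(x,u,a):=g(x)+f^*(-u)-\eps\log\det a .
\end{align}
The state cost $g$ is any $C^2$ function with $e^{-g/\eps}$ integrable. Theorem~\ref{thm:principle} shows that the least long-run average cost of a stabilizing control is
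\begin{align}\label{eq:lambda}
\lambda:=\eps n+\eps\log\frac{\int e^{-f/\eps}}{\int e^{-g/\eps}} .
\end{align}
It is attained by \eqref{eq:MLD}, where $\nabla\varphi^*$ is the \textit{Brenier map} from the Gibbs measure of $g$ to that of $f$, and every optimal control agrees with this one asymptotically. Every smooth nondegenerate potential arises in this way.

Our second result concerns the Bregman divergence $D_h(x,x'):=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$. For $K>1$, call $h$ \textit{$K$-symmetric} if $D_h(x,x')\le KD_h(x',x)$ for all $x,x'$. Theorem~\ref{thm:symmetry} shows that
\begin{align}\label{eq:inherit}
f\text{ and }g\text{ are $K$-symmetric}\quad\Longrightarrow\quad\varphi\text{ is $K$-symmetric},
\end{align}
in every dimension and at every temperature. The hypothesis may even fail by an additive error of order $\eps\log K$, which admits nonconvex $g$. In optimization, the reciprocal of the best $K$ is the symmetry coefficient that governs the step size of mirror descent \cite{BBT}. In Monge--Amp\`ere theory, $K$-symmetry for some $K$ is equivalent to the \textit{engulfing property} of sections \cite{FM}, which underlies the analysis of the linearized equation \cite{CG}.

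Some of the ingredients have a history. Control representations of Monge--Amp\`ere equations go back to Gaveau \cite{Gaveau}, and a log-determinant cost for martingales on the simplex appears in \cite{BWZ}. Brenier maps were used as mirror maps in \cite{Hsieh,Deb}, and Kolesnikov \cite{Kol} studied the generator of the resulting diffusion. To our knowledge, its optimality has not been observed before.

The known dimension-free estimates for Brenier maps are Caffarelli's contraction theorem \cite{Caf} and its extensions, e.g., \cite{KK,GS,AF,Gw}. They compare $f$ and $g$ with fixed quadratic forms or moduli, and their constants depend on that comparison. The affine-invariant theory \cite{FM,JS} starts instead from a doubling condition, which our Gibbs measures do not satisfy globally, and its constants depend on $n$. The estimate \eqref{eq:inherit} is both dimension-free and invariant under separate affine changes of variable in $f$ and in $g$. For convex polynomial $f$ and $g$, we know of no earlier proof that $\varphi$ is $K$-symmetric for any finite $K$.

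\section{The control problem}

\subsection{Some preliminaries}

Throughout, $f$ is $C^2$, strictly convex, and superlinear, i.e., $f(y)/|y|\to\infty$ as $|y|\to\infty$. We normalize it by $\min f=f(0)=0$. (Moving a general minimizer $\bar y$ to the origin adds to $f^*(-u)$ the term $\langle u,\bar y\rangle$ that appears in \cite{TRRB}.) Then $f^*$ is finite, nonnegative, and superlinear. The function $g$ is $C^2$ and $e^{-g/\eps}$ is integrable. Let $\mu$ and $\nu$ be the probability measures with densities proportional to $e^{-g/\eps}$ and $e^{-f/\eps}$. We use two published facts.

\begin{itemize}
\item[(F1)] Let $\Omega$ be $\Reals^n$ or an open ball. There is exactly one coupling of $\mu$ and $\nu(\cdot\,|\,\Omega)$ with cyclically monotone support, and it is induced by the gradient of a convex function \cite{McCann}. Since the densities are positive and $C^2$, this function is $C^3$, and its gradient is a diffeomorphism of $\Reals^n$ onto $\Omega$ \cite[Thm.~1]{CEF}.
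\item[(F2)] Let a convex function $U$ be constant on the boundary of a bounded convex domain, on which $\det\nabla^2U$ lies between two positive constants. Then $U$ obeys interior $C^{1,\gamma}$ bounds, for some $\gamma\in(0,1)$, that depend only on these constants, on $n$, and on the inner and outer radii of the domain. A $C^{\gamma}$ bound on $\det\nabla^2U$ gives, in addition, interior $C^{2,\gamma}$ bounds. These results are due to Caffarelli; see \cite[Ch.~4]{Figalli}.
\end{itemize}

Let $V$ be the function in (F1) for $\Omega=\Reals^n$, normalized by $\min V=V(\bar x)=0$, and set $\varphi:=V^*$. Since $\nabla V$ is onto, $\varphi$ is finite and $V$ is superlinear. Note that $V=\varphi^*=D_{\varphi^*}(\cdot,\bar x)$. We abbreviate $y=\nabla V(x)$ and $H=\nabla^2V(x)$. The change-of-variables formula reads
\begin{align}\label{eq:MA}
g(x)-f(y)+\eps\log\det H=\lambda-\eps n .
\end{align}

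\subsection{Average-cost optimal stabilizing controls}

Let $W$ be an $n$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. A \textit{control} is a progressively measurable process $(u_t,a_t)$, with $a_t$ symmetric positive definite and $\int_0^T\tr a_t\dif t<\infty$ a.s.\ for all $T$. It is \textit{admissible} if $\Ex\int_0^T|u_t|\dif t<\infty$ for all $T$ and the noise $\int_0^t\sqrt{2\eps a_s}\dif W_s$ is a martingale. An admissible control is \textit{stabilizing} if $\Ex|X_T|=o(T)$ as $T\to\infty$. Neither class depends on $f$ or $g$. The problem is to minimize
\begin{align*}
J(x_0;u,a):=\limsup_{T\to\infty}\frac1T\,\Ex\int_0^Tq(X_t,u_t,a_t)\dif t
\end{align*}
over stabilizing controls. We will see that the expectation is always well defined in $(-\infty,+\infty]$.

\begin{remark}
Local martingales cannot be allowed. Take $n=1$, $g(x)=x^2$, $u_t=0$, and $a_t=c(1+X_t^2)^2$. For every $c>0$ this diffusion is ergodic, with invariant density proportional to $(1+x^2)^{-2}$. Its average cost is at most $1-\eps\log c$, which is unbounded below.
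\end{remark}

\subsection{The main result}

Write $\cL^{u,a}h:=\langle u,\nabla h\rangle+\eps\tr(a\nabla^2h)$. Equation \eqref{eq:MA} turns out to be the Hamilton--Jacobi--Bellman equation of our problem. The usual verification argument does not apply directly, because $V$ may grow arbitrarily fast, while admissibility controls only first moments. We therefore work with Lipschitz solutions of the same equation.

For $R\ge1$, let $V_R$ be the function in (F1) for the centered ball $B_R$, normalized by $V_R(\bar x)=0$. It is $R$-Lipschitz and satisfies \eqref{eq:MA} with $\lambda$ replaced by $\lambda_R:=\lambda+\eps\log\nu(B_R)$. Define
\begin{align*}
\Gamma:=q+\cL^{u,a}V-\lambda,\qquad \Gamma_R:=q+\cL^{u,a}V_R-\lambda_R .
\end{align*}

\begin{lemma}\label{lm:HJB}
These functions have the following properties:
\begin{enumerate}
\item $\Gamma_R\ge0$ and $\Gamma\ge0$. Moreover, $\Gamma(x,u,a)=0$ iff $u=-\nabla f(y)$ and $a=H^{-1}$.
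\item $V_R\to V$ in $C^2$ on compact sets as $R\to\infty$.
\item There is a constant $C$ such that $V_R\le2V+C$ on $\Reals^n$ for all large $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Eliminating $g$ by means of \eqref{eq:MA} gives
\begin{align}\label{eq:gap}
\Gamma(x,u,a)=\big\{f(y)+f^*(-u)+\langle u,y\rangle\big\}+\eps\big\{\tr(aH)-n-\log\det(aH)\big\},
\end{align}
and likewise for $\Gamma_R$. Item 1) follows from the Fenchel--Young inequality and from $s-1-\log s\ge0$, applied to the eigenvalues of $aH$. (The same pair of inequalities drives the transport proofs of functional inequalities \cite{CE}.)

The couplings $({\rm id},\nabla V_R)_\#\mu$ are tight. Each limit point has marginals $\mu,\nu$ and cyclically monotone support, so it equals $({\rm id},\nabla V)_\#\mu$ by (F1). Hence $\nabla V_R\to\nabla V$ in $\mu$-probability, and by convexity $V_R\to V$ in $C^1$ on compact sets. For fixed $\ell>0$, the sets $\{V_R<\ell\}$ therefore converge to the bounded set $\{V<\ell\}$. On these sets the equation for $V_R$ keeps $\det\nabla^2V_R$ between positive constants independent of large $R$. By (F2), the $V_R$ are bounded in $C^{1,\gamma}$ on each compact set, for some $\gamma$. The equation then bounds $\det\nabla^2V_R$ in $C^\gamma$, and (F2) gives $C^{2,\gamma}$ bounds. This proves 2).

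Since $V$ is superlinear, $V_R-2V$ attains its maximum at some $x$. There $\nabla V_R=2y$ and $\nabla^2V_R\preceq2H$. Subtracting the two equations and using $f(2y)\ge2f(y)$, we get
\begin{align*}
f(y)\le f(2y)-f(y)\le\eps n\log2+\lambda-\lambda_R .
\end{align*}
Thus $x$ lies in a compact set independent of $R$, and 3) follows from 2).
\end{proof}

\begin{theorem}\label{thm:principle}
For every $x_0\in\Reals^n$, the following hold:
\begin{enumerate}
\item The dynamics \eqref{eq:MLD} with $\varphi=V^*$ has a unique global strong solution. The corresponding feedback control
\begin{align}\label{eq:feedback}
u_t=-\nabla f(\nabla V(X_t)),\qquad a_t=(\nabla^2V(X_t))^{-1}
\end{align}
is stabilizing and has $J=\lambda$. Every stabilizing control has $J\ge\lambda$.
\item Every stabilizing control with $J=\lambda$ agrees asymptotically with \eqref{eq:feedback}:
\begin{align*}
\lim_{T\to\infty}\frac1T\,\Ex\int_0^T\min\{1,\Gamma(X_t,u_t,a_t)\}\dif t=0 .
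\end{align*}
\item $V$ is the relative value function. That is, for every $T>0$ and every admissible control,
\begin{align}\label{eq:DP}
\Ex\left[\int_0^Tq(X_t,u_t,a_t)\dif t+V(X_T)\right]\ge V(x_0)+\lambda T,
\end{align}
with equality iff \eqref{eq:feedback} holds a.s.\ for a.e.\ $t\in[0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an admissible control. The variables $X_\tau$, indexed by stopping times $\tau\le T$, are uniformly integrable, and hence so are the $V_R(X_\tau)$. Apply It\^o's formula to $V_R$ along a localizing sequence and take expectations. The term $\langle u_t,\nabla V_R\rangle$ is dominated by $R|u_t|$, and the term $\tr(a_t\nabla^2V_R)$ is nonnegative. Passing to the limit shows that $\cL^{u_t,a_t}V_R(X_t)$ is integrable in $(t,\omega)$ on $[0,T]$, with integral $\Ex V_R(X_T)-V_R(x_0)$. Since $\Gamma_R\ge0$, the negative part of $q$ is integrable, and
\begin{align}\label{eq:Dynkin}
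\Ex\int_0^Tq\dif t+\Ex V_R(X_T)=V_R(x_0)+\lambda_RT+\Ex\int_0^T\Gamma_R\dif t .
\end{align}
For a stabilizing control, $\Ex V_R(X_T)=o(T)$. Letting first $T\to\infty$ and then $R\to\infty$ gives
\begin{align}\label{eq:liminf}
\liminf_{T\to\infty}\frac1T\,\Ex\int_0^Tq\dif t\ge\lambda .
\end{align}

Now fix $T$ and an admissible control. If $\Ex V(X_T)=\infty$, then \eqref{eq:DP} holds strictly. Otherwise, items 2) and 3) of Lemma~\ref{lm:HJB} give $\limsup_R\Ex V_R(X_T)\le\Ex V(X_T)$ and $\Gamma_R\to\Gamma$ pointwise. By Fatou's lemma in \eqref{eq:Dynkin}, the left side of \eqref{eq:DP} exceeds the right side by at least $\Ex\int_0^T\Gamma\dif t$. This proves \eqref{eq:DP} and shows that equality forces \eqref{eq:feedback}.

Next, consider \eqref{eq:MLD}. Its coefficients are locally Lipschitz, and its generator $\cL$ satisfies
\begin{align}\label{eq:LV}
\cL V=\eps n-\langle\nabla f(y),y\rangle=\eps n-f(y)-f^*(\nabla f(y))\le\eps n .
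\end{align}
Since $V$ is radially unbounded, there is no explosion. By localization and Fatou's lemma,
\begin{align}\label{eq:apriori}
\Ex V(X_\tau)+\Ex\int_0^\tau\{f(Y_t)+f^*(-u_t)\}\dif t\le V(x_0)+\eps nT
\end{align}
for every stopping time $\tau\le T$. Both $V$ and $f^*$ are superlinear. Hence $\Ex\int_0^T|u_t|\dif t<\infty$, the family $\{X_\tau\}$ is uniformly integrable, and $\Ex|X_T|=o(T)$. The first two properties make the noise a martingale, so \eqref{eq:feedback} is stabilizing. Along this control,
\begin{align*}
q=\lambda-\cL V=\lambda-\eps n+f(Y_t)+f^*(-u_t).
\end{align*}
Thus \eqref{eq:apriori} with $\tau=T$ is the reverse of \eqref{eq:DP}. This gives equality in \eqref{eq:DP} and, as $V\ge0$, also $J\le\lambda$. Items 1) and 3) are proved.

For item 2), take a stabilizing control with $J=\lambda$. Choose a smooth $w\ge0$ with $w(x)\to\infty$ as $|x|\to\infty$ and $\int e^{w/\eps}\dif\mu<\infty$. Applying \eqref{eq:liminf} with $g-w$ in place of $g$ shows that $\limsup_TT^{-1}\Ex\int_0^Tw(X_t)\dif t<\infty$. So, given $\eta>0$, there is a closed ball $B$ such that the long-run expected fraction of time spent outside $B$ is at most $\eta$.

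For $x\in B$ and large $R$, the analog of \eqref{eq:gap} shows that the condition $\Gamma_R\le1$ confines $(u,a)$ to a compact set independent of $R$. On that set $\Gamma_R\to\Gamma$ uniformly. Therefore $\min\{1,\Gamma\}\le\Gamma_R+\eta$ for all $x\in B$ and all $(u,a)$, once $R$ is large. By \eqref{eq:Dynkin},
\begin{align*}
\limsup_{T\to\infty}\frac1T\,\Ex\int_0^T\min\{1,\Gamma\}\dif t\le\lambda-\lambda_R+2\eta .
\end{align*}
Let $R\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{remark}
The price of noise in \eqref{eq:cost} is forced, up to a constant. If $c(a)$ is differentiable and $a=H^{-1}$ minimizes $\eps\tr(aH)+c(a)$ for every $H\succ0$, then $\nabla c(a)=-\eps a^{-1}$.
\end{remark}

\subsection{Two simple examples}

Let $f(y)=\frac12\langle y,By\rangle$ and $g(x)=\frac12\langle x,Ax\rangle$ with $A,B\succ0$. Then $V(x)=\frac12\langle x,\Pi x\rangle$, where $\Pi\succ0$ solves $\Pi B\Pi=A$. This is both the algebraic Riccati equation of a linear-quadratic regulator and the equation for the optimal map between two Gaussians. Theorem~\ref{thm:principle} is the nonlinear form of this coincidence.

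Next, start from any $C^4$ convex function $\varphi^*$ with $\min\varphi^*=0$ whose gradient is a diffeomorphism of $\Reals^n$, and put
\begin{align*}
g:=f\circ\nabla\varphi^*-\eps\log\det\nabla^2\varphi^* .
\end{align*}
Then $V=\varphi^*$ and $\lambda=\eps n$, so every such MLD is optimal for some $g$. Freezing $a_t=(\nabla^2\varphi^*(X_t))^{-1}$ turns the left side of \eqref{eq:DP} into \eqref{eq:old}. We recover the value found in \cite[Thm.~3]{TRRB}, without the Lipschitz and self-concordance assumptions made there.

\section{The optimal geometry}

The potential is now determined by the costs, so its good properties must be proved and can no longer be assumed. In this section we deduce them from the corresponding properties of $f$ and $g$.

\subsection{Some preliminaries}

Fix $K>1$, and set $\alpha:=K/(1+K)$ and $\beta:=1/(1+K)$. For a $C^1$ function $h$, define
\begin{align}\label{eq:Phi}
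\Phi_h(x,x')&:=\beta D_h(x,x')-\alpha D_h(x',x)\nonumber\\
&\phantom{:}=h(x)-h(x')-\langle\alpha\nabla h(x)+\beta\nabla h(x'),x-x'\rangle ,
\end{align}
and call $\delta_K(h):=\sup\Phi_h\ge0$ the \textit{symmetry defect} of $h$. Thus $h$ is $K$-symmetric iff $\delta_K(h)=0$. This property is preserved by sums, positive multiples, affine substitutions, and mollification. For Legendre functions it is also preserved by conjugation, because $D_h(x,x')=D_{h^*}(\nabla h(x'),\nabla h(x))$. In particular, $\varphi$ is $K$-symmetric iff $V$ is.

We record two identities. First,
\begin{align}\label{eq:almost}
\beta\Phi_h(x,x')+\alpha\Phi_h(x',x)=-(\alpha-\beta)D_h(x,x'),
\end{align}
so $K$-symmetric functions are convex. Second, $\theta(t):=D_h(x+tv,x)$ satisfies
\begin{align}\label{eq:ray}
t\theta'(t)=\theta(t)+D_h(x,x+tv).
\end{align}

Differentiating \eqref{eq:MA} shows how the generator $\cL$ of \eqref{eq:MLD} acts on the output, as noted in \cite{Kol}. Componentwise,
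\begin{align}\label{eq:Hamilton}
\cL x=-\nabla f(y),\qquad\cL y=-\nabla g(x),\qquad
\cL\langle x,y\rangle=2\eps n-\langle\nabla f(y),y\rangle-\langle\nabla g(x),x\rangle .
\end{align}
The last identity follows from the first two by the product rule. In control terms, the second is the adjoint equation: the output of the optimal system is its costate.

\subsection{A coupling of two optimal systems}

Let primes denote quantities evaluated at a second point $x'$. Two copies of \eqref{eq:MLD} whose Brownian increments differ by an orthogonal matrix $Q$ have the joint generator
\begin{align*}
\cL^Q:=\cL_x+\cL_{x'}+2\eps\sum_{i,j}\big(H^{-1/2}QH'^{-1/2}\big)_{ij}\frac{\partial^2}{\partial x_i\partial x'_j}.
\end{align*}
Its second-order part is positive semidefinite, so $\cL^Q\Psi\le0$ at any local maximum of a $C^2$ function $\Psi$. In the manner of \cite{LR,IL}, we couple synchronously in some directions and by reflection in the others. The key fact is that the asymmetry of $V$ is then driven by the asymmetries of $f$ and $g$, up to a term with a sign.

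\begin{lemma}\label{lm:coupling}
Fix $x,x'$, and let $r_1,\dots,r_n$ be the singular values of $\Lambda:=H^{1/2}H'^{-1/2}$. There is an orthogonal $Q$ such that
\begin{align}\label{eq:key}
\cL^Q\Phi_V(x,x')=-\Phi_g(x,x')-\Phi_f(y',y)+2\eps\sum_{i=1}^n\chi(r_i),
\end{align}
where $\chi(r):=|\alpha r-\beta/r|-\log r-(\alpha-\beta)$. The function $\chi$ is nonnegative on $(0,\infty)$, is decreasing on $(0,1]$, and satisfies $\chi(1/K)=\log K$.
\end{lemma}

\begin{proof}
Expand
\begin{align*}
\Phi_V=V(x)-V(x')-\alpha\langle x,y\rangle+\alpha\langle x',y\rangle-\beta\langle x,y'\rangle+\beta\langle x',y'\rangle .
\end{align*}
By \eqref{eq:LV}, \eqref{eq:Hamilton}, and $\alpha+\beta=1$,
\begin{align*}
\cL_x\Phi_V&=-(\alpha-\beta)\eps n+\alpha\langle\nabla g(x),x-x'\rangle+\beta\langle\nabla f(y),y'-y\rangle,\\
\cL_{x'}\Phi_V&=-(\alpha-\beta)\eps n+\beta\langle\nabla g(x'),x-x'\rangle+\alpha\langle\nabla f(y'),y'-y\rangle .
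\end{align*}
By \eqref{eq:Phi}, their sum is
\begin{align*}
-2(\alpha-\beta)\eps n-\Phi_g(x,x')-\Phi_f(y',y)+\{g(x)-f(y)\}-\{g(x')-f(y')\}.
\end{align*}
By \eqref{eq:MA}, the terms in braces contribute $-\eps\log\det H+\eps\log\det H'=-2\eps\sum_i\log r_i$.

The matrix of mixed derivatives of $\Phi_V$ is $\alpha H-\beta H'$. The remaining term of $\cL^Q\Phi_V$ is therefore
\begin{align*}
2\eps\tr\big(Q^\top H^{-1/2}(\alpha H-\beta H')H'^{-1/2}\big)=2\eps\tr\big(Q^\top(\alpha\Lambda-\beta\Lambda^{-\top})\big).
\end{align*}
Write $\Lambda=O_1\,{\rm diag}(r_i)\,O_2^\top$ with $O_1,O_2$ orthogonal, so that $\Lambda^{-\top}=O_1\,{\rm diag}(1/r_i)\,O_2^\top$. Take $Q=O_1\,{\rm diag}(\pm1)\,O_2^\top$, with the signs of $\alpha r_i-\beta/r_i$. The trace is then $\sum_i|\alpha r_i-\beta/r_i|$, which gives \eqref{eq:key}.

For $r\le\sqrt{\beta/\alpha}$, both $|\alpha r-\beta/r|$ and $-\log r$ decrease. For $r>\sqrt{\beta/\alpha}$, we have $\alpha r>\beta$ and $\chi'(r)=(\alpha r-\beta)(r-1)/r^2$. So $\chi$ decreases on $(0,1]$ and increases afterwards, with $\chi(1)=0$. Substituting $r=\beta/\alpha=1/K$ gives the last claim.
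\end{proof}

\subsection{The main result}

We apply the maximum principle to \eqref{eq:key}. This requires a rapidly growing Lyapunov function. Since we have no bounds on $H$, powers of $V$ are of no use, and we build one out of Bregman distances to the sublevel sets of $f$. The constants in the next lemma may depend on all the data; none of them enters the theorem.

\begin{lemma}\label{lm:penalty}
Suppose that $\delta_K(f)$ and $\delta_K(g)$ are finite, and let $p:=1+K$.
\begin{enumerate}
\item $|\nabla V(x)|\le C(1+|x|)^p$ and $V(x)\ge c|x|^{1+1/p}-C$ for some $c,C>0$.
\item For every $M>0$ there are a constant $C_M\ge1$ and a continuous function $P\ge1$ with $P(x)/|x|^M\to\infty$ as $|x|\to\infty$, such that the following holds. For each $x$ there is a $C^2$ function $\tilde P$ with $\tilde P\ge P$ near $x$, $\tilde P(x)=P(x)$, and $\cL\tilde P(x)\le C_M$.
\end{enumerate}
\end{lemma}

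\begin{proof}
Let $h$ be $f$ or $g$. By \eqref{eq:almost}, $D_h$ is bounded below, so $h$ differs by a bounded amount from the supremum of its tangent planes. That supremum is a convex function with an integrable Gibbs density, so it grows at least linearly. By \eqref{eq:ray}, $t\theta'\le p(\theta+\delta_K(h))$, so $t^{-p}(\theta(t)+\delta_K(h))$ is nonincreasing. Hence
\begin{align*}
c|x|-C\le h(x)\le C(1+|x|)^p .
\end{align*}
Suppose that $y=\nabla V(x)\ne0$. For $x'$ in the unit ball centered at $x+2y/|y|$, monotonicity gives
\begin{align}\label{eq:mono}
3|y'|\ge\langle y',x'-x\rangle\ge\langle y,x'-x\rangle\ge|y| .
\end{align}
The $\mu$-measure of this ball is at least $e^{-C(1+|x|)^p}$. By \eqref{eq:mono} it is at most $\nu\{|\cdot|\ge|y|/3\}\le Ce^{-c|y|}$. This proves the first bound in 1). Exchanging $\mu$ and $\nu$ gives the same bound for $\nabla\varphi$. Thus $\varphi(y)\le C(1+|y|)^{p+1}$, and the second bound follows by conjugation.

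For 2), fix $N>pM$ and define
\begin{align*}
P_k(x):=\min_{z:\,f(z)\le k}\{V(x)+\varphi(z)-\langle x,z\rangle\},\qquad P:=1+\sum_{k=1}^\infty k^NP_k .
\end{align*}
Each $P_k$ is continuous and nonnegative, and it vanishes where $f(y)\le k$. So the sum is locally finite. We have $|z|\le Ck$ on $\{f\le k\}$, and $\varphi(z)\ge\langle\bar x,z\rangle$. Therefore $P_k(x)\ge V(x)-Ck(1+|x|)$. By 1), there is $c'>0$ such that this is at least $1$ whenever $|x|$ is large and $k\le c'|x|^{1/p}$. Hence $P$ grows at least like $|x|^{N/p}$.

Given $x$, put $\ell:=f(y)$. The terms with $k>\ell$ all vanish in a neighborhood of $x$. In the remaining terms, freeze $z$ at a minimizer $z_k$ for the point $x$. This defines $\tilde P$. By convexity of $f$,
\begin{align*}
\cL\tilde P(x)=\sum_{k\le\ell}k^N\{\eps n-\langle\nabla f(y),y-z_k\rangle\}\le\sum_{k\le\ell}k^N(\eps n+k-\ell).
\end{align*}
For large $\ell$, the last sum is at most $\eps n\ell^{N+1}-c_N\ell^{N+2}$ with $c_N>0$. It is therefore bounded above on $\ell\ge0$.
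\end{proof}

\begin{theorem}\label{thm:symmetry}
If $\delta_K(f)+\delta_K(g)<2\eps\log K$, then
\begin{align*}
D_\varphi(y,y')\le KD_\varphi(y',y)\qquad\text{for all }y,y'\in\Reals^n .
\end{align*}
In particular, if $f$ and $g$ are $K$-symmetric, then so are $\varphi$ and $V$, for every $n$ and every $\eps>0$.
\end{theorem}

\begin{proof}
Put $\delta:=\delta_K(f)+\delta_K(g)$, and suppose that $\Phi_V$ is positive somewhere. Let
\begin{align*}
S(x,x'):=\langle x-x',y-y'\rangle=D_V(x,x')+D_V(x',x).
\end{align*}
By Lemma~\ref{lm:penalty}, $\Phi_V\le S\le C(1+|x|+|x'|)^{p+1}$. Fix an integer $m\ge2$, and take $P$ from that lemma with $M=m(p+1)$. For a sufficiently small $\eta\in(0,1/(mC_M))$, the function
\begin{align*}
\Phi_V(x,x')-\eta P(x)^{1/m}-\eta P(x')^{1/m}
\end{align*}
attains a positive maximum, at a point $(x,x')$ depending on $m$. Replace the two copies of $P$ by their smooth majorants at $x$ and $x'$, and call the resulting penalties $U$ and $U'$. Then $\Phi_V-U-U'$ has a local maximum at $(x,x')$. At that point $0<U,U'<S$, and
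\begin{align}\label{eq:first}
\begin{split}
\nabla U&=\nabla_x\Phi_V=\beta(y-y')-\alpha H(x-x'),\\
\nabla U'&=\nabla_{x'}\Phi_V=\alpha(y-y')-\beta H'(x-x').
\end{split}
\end{align}
Set $\zeta:=H^{-1/2}\nabla U/\sqrt S$ and $\zeta':=H'^{-1/2}\nabla U'/\sqrt S$. For $U=\eta\tilde P^{1/m}$, the chain rule gives
\begin{align*}
\cL U=\frac\eta m\tilde P^{\frac1m-1}\cL\tilde P-\eps(m-1)\frac{|H^{-1/2}\nabla U|^2}{U}\le\frac1m-\eps(m-1)|\zeta|^2,
\end{align*}
and similarly for $U'$. Insert this and \eqref{eq:key} into $\cL^Q(\Phi_V-U-U')\le0$. Since $\chi\ge0$, we may keep only the smallest singular value $r_{\min}$ of $\Lambda$, and we obtain
\begin{align}\label{eq:atmax}
2\eps\chi(r_{\min})+\eps(m-1)\big(|\zeta|^2+|\zeta'|^2\big)\le\delta+\frac2m .
\end{align}

Now let $m\to\infty$. By \eqref{eq:atmax}, $\zeta\to0$ and $\zeta'\to0$. Put $\xi:=H^{1/2}(x-x')/\sqrt S$ and $\xi':=H'^{1/2}(x-x')/\sqrt S$. Taking the inner product of \eqref{eq:first} with $(x-x')/S$ gives
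\begin{align*}
\langle\zeta,\xi\rangle=\beta-\alpha|\xi|^2,\qquad\langle\zeta',\xi'\rangle=\alpha-\beta|\xi'|^2 .
\end{align*}
Hence $|\xi|^2\to1/K$ and $|\xi'|^2\to K$. Since $\xi=\Lambda\xi'$, we get $r_{\min}\le|\xi|/|\xi'|\to1/K$. By Lemma~\ref{lm:coupling}, $\liminf_m\chi(r_{\min})\ge\log K$. Then \eqref{eq:atmax} yields $2\eps\log K\le\delta$, a contradiction. So $\Phi_V\le0$, i.e., $V$ and $\varphi$ are $K$-symmetric.
\end{proof}

\subsection{Quantitative estimates}

Theorem~\ref{thm:symmetry} yields a scale-invariant H\"older estimate for the mirror map and its inverse, as well as incremental stability of the closed loop in its own Bregman divergence. Unlike the contraction estimate in \cite{Li}, the latter needs no self-concordance assumption. Its proof uses the monotonicity argument for forward--backward equations \cite{HP}. A Riemannian counterpart is the curvature bound of \cite[Thm.~4.3]{Kol}.

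\begin{theorem}\label{thm:quant}
Let $f$ and $g$ be $K$-symmetric. Then the following hold for every $\eps>0$:
\begin{enumerate}
\item For $h\in\{V,\varphi\}$, all $x,v\in\Reals^n$, and $0\le t\le1$,
\begin{align}\label{eq:Holder}
t^{1+K}D_h(x+v,x)\le D_h(x+tv,x)\le t^{1+1/K}D_h(x+v,x).
\end{align}
\item Suppose that $\nabla^2f\succeq\kappa_fI$ and $\nabla^2g\succeq\kappa_gI$ with $\kappa_f,\kappa_g\ge0$. Then two solutions of \eqref{eq:MLD} driven by the same Brownian motion satisfy
\begin{align*}
\Ex D_\varphi(Y_t,Y'_t)\le Ke^{-2\sqrt{\kappa_f\kappa_g}\,t}D_\varphi(y_0,y'_0),\qquad t\ge0 .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:symmetry} and \eqref{eq:ray}, $(1+1/K)\theta\le t\theta'\le(1+K)\theta$. Integration gives \eqref{eq:Holder}.

For 2), the joint generator is $\cL^Q$ with $Q=I$. The matrix of mixed derivatives of $S$ is $-H-H'$, so \eqref{eq:Hamilton} gives
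\begin{align*}
\cL^IS=4\eps n-2\eps\tr(\Lambda+\Lambda^{-1})-\langle\nabla f(y)-\nabla f(y'),y-y'\rangle-\langle\nabla g(x)-\nabla g(x'),x-x'\rangle .
\end{align*}
As a product of two positive definite matrices, $\Lambda$ has positive eigenvalues, so $\tr(\Lambda+\Lambda^{-1})\ge2n$. Hence
\begin{align*}
\cL^IS\le-\kappa_f|y-y'|^2-\kappa_g|x-x'|^2\le-2\sqrt{\kappa_f\kappa_g}\,S .
\end{align*}
Thus $e^{2\sqrt{\kappa_f\kappa_g}\,t}S(X_t,X'_t)$ is a nonnegative supermartingale. It remains to use $\beta S\le D_\varphi(y,y')\le\alpha S$, which is Theorem~\ref{thm:symmetry}.
\end{proof}

Because \eqref{eq:Holder} is uniform in $\eps$, the mirror map does not degenerate as the noise is switched off. This ties our problem to the deterministic one of \cite{TRRB}. We now indicate the dependence on $\eps$ by a superscript.

\begin{corollary}
Let $f$ and $g$ be $K$-symmetric, with $\min g=g(0)=0$. As $\eps\downarrow0$, the functions $V^\eps$ converge in $C^1$ on compact sets to a $K$-symmetric Legendre function $V^0$ with $g=f\circ\nabla V^0$. Mirror descent with the potential $(V^0)^*$ minimizes $\int_0^\infty\{g(x)+f^*(-\dot x)\}\dif t$ over locally Lipschitz curves from $x_0$ that tend to $0$, and the minimum is $V^0(x_0)$.
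\end{corollary}

\begin{proof}
Fix a closed ball $B$ and $\eta>0$, and let $G:=\max_Bg$. For $\eps<1$, the set $\{x\in B:f(\nabla V^\eps(x))>G+\eta\}$ has Lebesgue measure at most
\begin{align}\label{eq:Laplace}
e^{G/\eps}\,\frac{\int e^{-g/\eps}}{\int e^{-f/\eps}}\;e^{-(G+\eta)(1/\eps-1)}\int e^{-f} .
\end{align}
This tends to $0$, since the ratio of integrals is $e^{o(1/\eps)}$. By \eqref{eq:mono}, the maps $\nabla V^\eps$ are locally bounded, uniformly for small $\eps$. By \eqref{eq:Holder} and convexity, they are uniformly $(1/K)$-H\"older on compact sets. The same holds for $\nabla\varphi^\eps$.

Any sequence $\eps\to0$ thus has a subsequence along which these maps converge locally uniformly to mutually inverse maps $\nabla V^0$ and $\nabla(V^0)^*$, with $V^0$ being $K$-symmetric and $\min V^0=0$. From \eqref{eq:Laplace} we get $f\circ\nabla V^0\le g$. Exchanging $f$ and $g$ gives the reverse inequality. In particular, $V^0$ is minimized at $0$.

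We conclude as in \cite[Thm.~1]{TRRB}. By the Fenchel--Young inequality, $g(x)+f^*(-\dot x)\ge-\frac{\rm d}{{\rm d}t}V^0(x)$, with equality along solutions of $\dot x=-\nabla f(\nabla V^0(x))$. Such solutions exist by Peano's theorem, and they tend to $0$ because $V^0$ is a strict Lyapunov function. So $V^0$ is the value function, and the limit does not depend on the subsequence.
\end{proof}

\subsection{Examples and sharpness}

\textit{Polynomials.} Let $h$ be a convex polynomial of degree at most $2d$, with $d\ge2$. Then $\pi(t):=\frac{{\rm d}^2}{{\rm d}t^2}h(x'+t(x-x'))$ is a nonnegative polynomial of degree at most $2d-2$, and
\begin{align*}
D_h(x,x')=\int_0^1(1-t)\pi(t)\dif t,\qquad D_h(x',x)=\int_0^1t\,\pi(t)\dif t .
\end{align*}
The $d$-point Gauss--Legendre rule has positive weights and computes both integrals exactly. Hence $h$ is $K$-symmetric with $K=(1+z_d)/(1-z_d)$, where $z_d$ is the largest zero of the $d$th Legendre polynomial. By Theorem~\ref{thm:symmetry}, the same constant serves for the Brenier potential between any two probability measures of the form $e^{-h}$. For quartics, in any dimension and with any coefficients, it is $2+\sqrt3$.

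\textit{A nonconvex state cost.} Let $g(x)=|x|^4-b|x|^2$ with $b>0$, and let $f$ be a convex quartic. The function $h=|\cdot|^4$ is $4$-symmetric, and direct expansion gives $D_h(x,x')\ge\frac13|x-x'|^4$. For $K\ge9$ we have $4\beta-\alpha\le-\frac12$, so
\begin{align*}
\Phi_g(x,x')\le-\tfrac16|x-x'|^4+b|x-x'|^2\le\tfrac32b^2 .
\end{align*}
Theorem~\ref{thm:symmetry} applies with $K=\max\{9,e^{b^2/\eps}\}$, again in every dimension.

\textit{Sharpness.} Let $n=1$ and $s>2$, and let $K_s$ be the least $K$ for which $g(x)=|x|^s$ is $K$-symmetric. It is finite by homogeneity and compactness, and it is at least $s-1$. The function $|y|^{s/(s-1)}$ is a multiple of $g^*$, so it is also $K_s$-symmetric. Let $f$ be its convolution with an even mollifier, minus a constant. Comparing the tails of $\mu$ and $\nu$ gives $V'(x)\sim{\rm sgn}(x)|x|^{s-1}$ as $|x|\to\infty$. Thus $R^{-s}V(Rx)\to|x|^s/s$ in $C^1$ on compact sets as $R\to\infty$, and $V$ is not $K$-symmetric for any $K<K_s$. So the constant in \eqref{eq:inherit} cannot be improved, at any temperature.

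\section{Conclusion and future directions}

Once the noise is a control variable, the inverse optimal control problem for mirror Langevin dynamics has a solution in which no geometry is postulated. The mirror map is the gradient of the value function, it is an optimal transport map, and its Bregman divergence is at least as symmetric as the less symmetric of the two costs. We do not know whether the tolerance $2\eps\log K$ in Theorem~\ref{thm:symmetry} is optimal. It would also be interesting to treat finite horizons with a general terminal cost. There the Hamilton--Jacobi--Bellman equation is a parabolic Monge--Amp\`ere equation of the kind that arises as a limit of the Sinkhorn algorithm \cite{Deb}.

\end{document}
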